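# A square-root law for strongly monotone quasi-variational inequalities in random position

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasi-variational inequality with a strongly monotone Lipschitz operator of condition number $\gamma>1$ is known to be efficiently solvable if the projection onto its feasible set varies at a rate $\alpha<1/\gamma$. We show that, for bounded feasible sets, this restriction is caused by a special alignment of the operator with the sets. Let the operator and the uniformly bounded sets be otherwise arbitrary, and conjugate the operator by a uniformly distributed rotation. If $\alpha\le\gamma^{-1/2}$ and the dimension is large enough, then a point with residual at most $\epsilon$ can be found, with high probability, by a number of operator evaluations and projections that does not depend on the dimension. For every larger $\alpha$, some instances require, at a fixed accuracy, a number of projections proportional to the dimension. For gradient operators the exact threshold is $(2\sqrt\gamma/(1+\gamma))^{1/2}$, which is of order $\gamma^{-1/4}$. Without the rotation, the same lower bound starts at the squares of these thresholds.

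**Keywords:** quasi-variational inequality, monotone operators, average-case complexity, lower complexity bounds, message passing.

## 1 Introduction

### 1.1 Motivation

In a quasi-variational inequality (QVI) the feasible set depends on the unknown. The general problem is PPAD-complete [14], even for monotone operators [4]. Complexity guarantees therefore assume that the set moves slowly, and the standard measure of its speed is the Lipschitz constant $\alpha$ of the projection with respect to the parameter.

For an operator with condition number $\gamma$, Noor and Oettli [21] needed $\alpha$ of order $1/\gamma^2$. Nesterov and Scrimali [19] relaxed this to $\alpha<1/\gamma$ and gave an efficient two-level method. For gradient operators and translated sets, Wachsmuth [24] proved unique solvability for $\alpha<2\sqrt\gamma/(1+\gamma)$. Smallness conditions of this kind remain the basis of recent methods (see, for example, [2, 13]). For an ill-conditioned operator they leave the sets almost no room to move.

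These conditions protect against a situation where the sets move exactly in the directions that the operator amplifies most. In this paper we find out what remains when this alignment is removed. The operator and the sets stay arbitrary and nonlinear, and only their *relative orientation* is random. The model contains every random operator that is independent of the sets and has a rotationally invariant distribution. Examples are a shifted Gaussian or Wishart matrix with an isotropic right-hand side, and the gradient of a regularized smooth convex loss with isotropic Gaussian features. For bounded sets, we prove that the threshold for dimension-free approximate solvability is exactly the square root of the constant in the corresponding smallness condition.

The reason is a property of moving convex sets that seems to be new. The reflection associated with such a set can stretch a particular direction by $1+O(\alpha)$. In the mean square over all directions, it stretches only by $1+O(\alpha^2)$. To exploit this, a method must keep its steps isotropic.

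For that purpose we use ideas from approximate message passing. Our iteration is a variant of the orthogonal, or vector, scheme [16, 22], whose relation to Peaceman–Rachford splitting is known [17]. The conditioning argument and the contraction of successive iterates go back to Bolthausen [6] and to [3]. Non-separable maps were treated asymptotically in [5, 12], and uniform estimates over the span of the Gaussian innovations were used by Li and Wei [15]. Message passing has also been applied to random complementarity problems [1]. Our lower bound uses orthogonalization of queries, in the spirit of [8], and an instability similar to that of random networks [23]. We are not aware of earlier results of this type for QVI.

### 1.2 Contents

In Section 2 we describe the model and state the main theorem. In Section 3 we introduce two resolvents, one for the sets and one for the operator, and bound the mean-square norms of their derivatives. Section 4 presents the method. Below the threshold, both its complexity and the dimension it requires are polynomial in $\gamma$, in the inverse accuracy and in the inverse distance to the threshold. We also treat merely monotone operators there. Section 5 contains the matching lower bound.

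All results concern points with small residual. We do not claim that the solution is unique, or that the computed point is close to an exact solution. The lower bound is linear in the dimension, so it does not exclude polynomial-time methods above the threshold.

### 1.3 Notation

We work in $E=\mathbb R^n$ with the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\pi_Q$ for the projection onto a closed convex set $Q$, and $B(r)$ for the ball of radius $r$ centered at zero. A *normalized Gaussian vector* has the law $N(0,I/n)$.

We use three standard facts (see [7] for the first two and [22] for the third).

1. If $\varphi$ is a $K$-Lipschitz function of several independent normalized Gaussian vectors, then $\operatorname{Var}\varphi\le K^2/n$. If also $\varphi\ge0$, then
$$
\mathbf P\left\{|\varphi-(\mathbf E\varphi^2)^{1/2}|>\delta+K/\sqrt n\right\}\le 2e^{-n\delta^2/(2K^2)}. \tag{1.1}
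$$
2. With probability at least $1-2e^{-n\delta^2/2}$, all singular values of a matrix with $k\le n$ independent normalized Gaussian columns differ from one by at most $\sqrt{k/n}+\delta$.
3. Let $U$ be a Haar-distributed orthogonal matrix. Suppose that adaptively chosen products with $U$ and $U^T$ have determined $U$ on a subspace $\mathcal L$. Given these products, $U$ maps $\mathcal L^\perp$ onto $(U\mathcal L)^\perp$ by a Haar-distributed isometry. We call this the *conditioning property*.

## 2 Quasi-variational inequalities in random position

Let $g:E\to E$ satisfy
$$
\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|g(x)-g(y)\|\le L\|x-y\|, \tag{2.1}
$$
with $\mu>0$, and put $\gamma=L/\mu$. We consider two classes. In the *general* class nothing else is assumed, and in the *potential* class $g$ is a gradient. Define
$$
\kappa=\frac1\gamma\ \ \text{(general class)},\qquad \kappa=\frac{2\sqrt\gamma}{1+\gamma}\ \ \text{(potential class)}.
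$$
In both cases
$$
\langle g(x)-g(y),x-y\rangle\ge\frac\kappa2\left(\nu\|x-y\|^2+\frac1\nu\|g(x)-g(y)\|^2\right). \tag{2.2}
$$
In the general class this follows from (2.1) with $\nu=L$. In the potential class it is Theorem 2.1.12 in [18], with $\nu=\sqrt{\mu L}$.

Let $\mathcal Q$ be a multifunction with nonempty closed convex values such that, for all $x,y,z\in E$,
$$
\|\pi_{\mathcal Q(x)}(z)-\pi_{\mathcal Q(y)}(z)\|\le\alpha\|x-y\|, \tag{2.3}
$$
$$
\mathcal Q(x)\subseteq B(R),\qquad \|g(0)\|\le LR. \tag{2.4}
$$
We call such data *admissible*. After $g$ and $\mathcal Q$ are fixed, we draw a Haar-distributed orthogonal matrix $U$ and set $g_U(x)=U^Tg(Ux)$. The problem is:
$$
\text{Find } x\in\mathcal Q(x):\quad \langle g_U(x),y-x\rangle\ge0\quad\forall y\in\mathcal Q(x). \tag{2.5}
$$
It has a solution by Brouwer's theorem. A point $x$ is an *$\epsilon$-solution* if
$$
r(x)\stackrel{\rm def}{=}\left\|x-\pi_{\mathcal Q(x)}\left(x-\tfrac1Lg_U(x)\right)\right\|\le\epsilon R .
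$$
A method knows the class and the constants, and it may be randomized. One *call* gives it either a value $g_U(x)$ or a projection $\pi_{\mathcal Q(x)}(z)$. Probabilities refer to $U$ and to the randomness of the method.

**Theorem 1** *Fix $\gamma>1$ and one of the two classes.*

*(a) If $\alpha^2\le\kappa$, then for every $\epsilon\in(0,1]$ there is a method with the following property. Its number of calls is bounded independently of $n$, and it finds an $\epsilon$-solution with probability tending to one as $n\to\infty$, uniformly over admissible data.*

*(b) If $\alpha^2>\kappa$, then there are $\epsilon,c>0$ and a sequence $p_n\to0$ with the following property. For every even $n$ and every method making at most $cn$ calls, there are admissible data on which it finds an $\epsilon$-solution with probability at most $p_n$.*

*(c) If $U$ is the identity matrix instead of a random one, then the conclusion of (b) holds for all $\alpha>\kappa$.*

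Part (a) follows from Theorem 3 and Corollary 2. Parts (b) and (c) are proved in Section 5.

The boundedness of the sets cannot be dropped. Let $g$ be linear, with $\|g(x)\|=\|x\|$ and $\langle g(x),x\rangle=\|x\|^2/\gamma$. Let
$$\mathcal Q(x)=\{y:\langle e,y\rangle\ge1+\alpha\|x\|\},$$
where $e$ is a unit vector. At a solution, $g_U(x)$ is a nonnegative multiple of $e$, which gives $\langle e,x\rangle=\|x\|/\gamma$. Thus, for $\alpha\ge1/\gamma$, there is no solution for any $U$.

From now on we rescale the problem so that $L=R=1$.

## 3 Mean expansion of the resolvents

In this section and the next one we assume that $\alpha^2<\kappa$ and $0<\epsilon\le1$. Put
$$
\Lambda=\frac{2\gamma}{\epsilon\,(\kappa-\alpha^2)} .
$$
The symbol $O^*(s)$ denotes a quantity whose absolute value is at most $\Lambda^Cs$, with an absolute constant $C$. Note that $1/(1-\alpha)\le\Lambda$.

For $b\in E$, let $Y(b)$ be the unique solution of
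$$y=\pi_{\mathcal Q(y)}(b).$$
By (2.3), $Y$ is Lipschitz with constant $1/(1-\alpha)$, and $\|Y(b)\|\le1$. For $\tau\in[0,1]$ and $t\in[1/\gamma,\gamma]$, let $X(a)$ be the solution of
$$
(1-\tau)x+\tau t\,g(x)=a . \tag{3.1}
$$
The operator in (3.1) is strongly monotone with parameter at least $\gamma^{-2}$, and its condition number is at most $\gamma$. Define
$$
F(b)=Y(b)-\tau b,\qquad G(a)=X(a)-t\,g(X(a)).
$$
Then
$$
X(a)=a+\tau G(a),\qquad t\,g(X(a))=a-(1-\tau)G(a). \tag{3.2}
$$
Since $\|X(0)\|\le\gamma$, we have $\|G(0)\|\le3\gamma^2$. The map $G$ is Lipschitz with constant $2\gamma^3$. Replacing $g$ by $g_U$ replaces $G$ by $G_U(a)=U^TG(Ua)$.

**Lemma 1** *For all $a,b\in E$,*
$$r(Y(b))=O^*\big(\|F(b)-a\|+\|G_U(a)-b\|\big).$$

**Proof:**
Let $y=Y(b)$, and let $x$ solve (3.1) for $g_U$. By (3.2),
$$y-x=F(b)-a+\tau(b-G_U(a)).$$
Put $p=(y-b)/t$. Since $-p$ is normal to $\mathcal Q(y)$ at $y$, we have $y=\pi_{\mathcal Q(y)}(y-p)$. Hence $r(y)\le\|p-g_U(y)\|$. It remains to note that
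$$
p-g_U(y)=\tfrac1t\big(y-x+G_U(a)-b\big)+g_U(x)-g_U(y). \qquad\Box
$$

So we need an approximate fixed point of $G_U\circ F$. This map need not be a contraction, and we shall measure its expansion on average. For a Lipschitz map $\Phi:E\to E$, a number $s>0$ and a normalized Gaussian vector $\xi$, define
$$
M(\Phi,s)=\left(\mathbf E\|\Phi(s\xi)\|^2\right)^{1/2},\quad
d(\Phi,s)=\tfrac1n\mathbf E\operatorname{tr}\Phi'(s\xi),\quad
V(\Phi,s)=\tfrac1n\mathbf E\|\Phi'(s\xi)\|_F^2 .
$$
Let $\xi,\xi'$ be jointly Gaussian normalized vectors with cross-covariance $\theta I/n$. Then
$$
\mathbf E\langle\Phi(s\xi),\xi'\rangle=\theta s\,d(\Phi,s),\qquad
\mathbf E\|\Phi(s\xi)-\Phi(s\xi')\|^2\le V(\Phi,s)\,s^2\,\mathbf E\|\xi-\xi'\|^2. \tag{3.3}
$$
The identity is Gaussian integration by parts. The inequality follows from the Hermite expansion of $\Phi$, because $1-\theta^k\le k(1-\theta)$ for $|\theta|\le1$.

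The square of $\alpha$ enters through the next statement.

**Lemma 2** *Let $H$ be symmetric positive semidefinite, $\|C\|\le\alpha<1$, and $J=(I-C+H)^{-1}H$. Then*
$$
(1-\alpha^2)\|J\|_F^2\le\operatorname{tr}J,\qquad (1-\alpha^2)\|I-J\|_F^2\le\operatorname{tr}(I-J). \tag{3.4}
$$

**Proof:**
We may assume that $H=\operatorname{diag}(h_j)$. Fix $i$, and let $x=Je_i$ and $w=Cx$. Then
$$(1+h_j)x_j=h_i\delta_{ij}+w_j.$$
For $j\ne i$ this gives $|x_j|\le|w_j|$. Therefore $\|x\|^2-x_i^2\le\alpha^2\|x\|^2-w_i^2$, that is,
$$
(1-\alpha^2)\|x\|^2\le x_i^2-w_i^2 .
$$
If $x\neq0$, then $|x_i|>|w_i|$. Since $x_i$ is a convex combination of $1$ and $w_i$, this forces $0<x_i\le1$. In all cases $J_{ii}\in[0,1]$ and $(1-\alpha^2)\|Je_i\|^2\le J_{ii}$. Summing over $i$ gives the first inequality.

For the second one, put
$$u=(I-C^T+H)^{-1}e_i,\qquad z=(I-J)^Te_i=u-C^Tu.$$
Then $z+Hu=e_i$, so $z_ju_j\le0$ for $j\ne i$. Consequently,
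$$
\alpha^2\|u\|^2\ge\|u-z\|^2\ge\|u\|^2+\|z\|^2-2u_iz_i .
$$
Thus
$$\|z\|^2\le2u_iz_i-(1-\alpha^2)u_i^2\le \frac{z_i^2}{1-\alpha^2}.$$
Since $z_i=1-J_{ii}\in[0,1]$, we get $(1-\alpha^2)\|z\|^2\le1-J_{ii}$. Summing over $i$ completes the proof. $\Box$

**Theorem 2** *The matrix $J=Y'(b)$ satisfies (3.4) for almost all $b$. Moreover, for every $\sigma>0$ we have $d(Y,\sigma)\in[0,1]$ and*
$$
V(F,\sigma)\le\tau(1-\tau)\,\frac{1+\alpha^2}{1-\alpha^2}+O^*(|d(F,\sigma)|). \tag{3.5}
$$

**Proof:**
Let $h(x,p)=\max\{\langle p,y\rangle:y\in\mathcal Q(x)\}$. If $h(x,\cdot)$ is differentiable at $p$, then $\pi_{\mathcal Q(x)}(\lambda p)\to\nabla_ph(x,p)$ as $\lambda\to\infty$. Hence (2.3) implies that, for all $x,x'$ and almost all $p$,
$$
\|\nabla_ph(x,p)-\nabla_ph(x',p)\|\le\alpha\|x-x'\|.
$$
(This is Lipschitz continuity in the Demyanov metric; see [10].) In particular, $h$ is jointly continuous.

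Let $h_\delta$ be a mollification of $h$ in both variables, and put $S=\nabla_ph_\delta$. Then $\|S\|\le1$, the matrix $H=\partial_pS$ is symmetric positive semidefinite, and $C=\partial_xS$ has norm at most $\alpha$. The map $y\mapsto y-S(y,b-y)$ has Jacobian $I-C+H$, so it is strongly monotone. Its zero $Y_\delta(b)$ depends smoothly on $b$, and
$$Y_\delta'=(I-C+H)^{-1}H.$$
By Lemma 2, this derivative satisfies (3.4).

As $\delta\to0$, every limit point $y$ of $Y_\delta(b)$ belongs to $\partial_ph(y,b-y)$. This means that $y=\pi_{\mathcal Q(y)}(b)$. Thus the uniformly Lipschitz maps $Y_\delta$ converge to $Y$, and their derivatives converge weakly$^*$. The inequalities (3.4) define a compact convex set of matrices. Therefore they hold for $Y'$ almost everywhere.

Put $\tau_0=d(Y,\sigma)$ and $\beta=\alpha^2/(1-\alpha^2)$. By (3.4), $\tau_0\in[0,1]$. Since
$$\|J\|_F^2-\operatorname{tr}J=\|I-J\|_F^2-\operatorname{tr}(I-J),$$
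the two inequalities in (3.4) give
$$
V(Y,\sigma)-\tau_0\le\beta\min\{\tau_0,1-\tau_0\}\le2\beta\tau_0(1-\tau_0).
$$
Hence
$$
V(F,\sigma)=V(Y,\sigma)-\tau_0^2+(\tau_0-\tau)^2\le(1+2\beta)\tau_0(1-\tau_0)+(\tau_0-\tau)^2 .
$$
As $d(F,\sigma)=\tau_0-\tau$, this proves (3.5). $\Box$

**Lemma 3** *If $\theta=d(G,\rho)$ and $|\theta|\le1$, then*
$$\tau(1-\tau)V(G,\rho)\le\frac{1-\kappa}{1+\kappa}+2|\theta|.$$

**Proof:**
Put $z=V(G,\rho)-\theta^2$, $u=1+\tau\theta$ and $w=1-(1-\tau)\theta$. Apply (2.2) to infinitesimal increments of $X$ and $g\circ X$, sum over an orthonormal basis, and take the expectation. Using (3.2) and the inequality between the arithmetic and geometric means, we obtain
$$
uw-\tau(1-\tau)z\ \ge\ \kappa\sqrt{(u^2+\tau^2z)(w^2+(1-\tau)^2z)}\ \ge\ \kappa\big(uw+\tau(1-\tau)z\big).
$$
Therefore $\tau(1-\tau)z\le\frac{1-\kappa}{1+\kappa}\,uw$. Finally, $uw\le1+|\theta|$. $\Box$

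**Corollary 1** *If $|d(F,\sigma)|\le\delta$ and $|d(G,\rho)|\le\delta$ with $\delta\le1$, then*
$$
V(F,\sigma)V(G,\rho)\le\frac{1+\alpha^2}{1-\alpha^2}\cdot\frac{1-\kappa}{1+\kappa}+O^*(\delta)\le1-(\kappa-\alpha^2)+O^*(\delta).
$$

## 4 Solving QVI in random position

We need parameters for which both traces in Corollary 1 nearly vanish and the norms of the iterates are reproduced. Fix $\eta=\Lambda^{-C_1}$, where the absolute constant $C_1$ will be chosen large. The constants in the symbols $O^*$ below do not depend on $C_1$. For
$$
\omega=(\sigma,\rho,\tau,t)\in\Omega=[\eta,5\gamma^3]\times[\eta,1]\times[0,1]\times[1/\gamma,\gamma],
$$
define the *discrepancy*
$$
\Delta(\omega)=\max\big\{|d(F,\sigma)|,\ |d(G,\rho)|,\ |M(F,\sigma)-\rho|,\ |M(G,\rho)-\sigma|\big\}.
$$
It does not change when $g$ is replaced by $g_U$.

**Lemma 4** *There is $\omega\in\Omega$ with $\Delta(\omega)\le\eta$.*

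**Proof:**
Put $\tau_0=d(Y,\sigma)$ and $\rho_0=(\mathbf E\|Y(\sigma\xi)-\tau_0\sigma\xi\|^2)^{1/2}$. By (3.3),
$$\rho_0^2=M(Y,\sigma)^2-\tau_0^2\sigma^2\le1.$$
Also $M(G,\rho)\le5\gamma^3$. Therefore
$$
\omega\mapsto\Big(\max\{\eta,M(G,\rho)\},\ \max\{\eta,\rho_0\},\ \tau_0,\ \pi_{[1/\gamma,\gamma]}\big(t+d(G,\rho)\big)\Big)
$$
is a continuous map of $\Omega$ into itself, and it has a fixed point. There $d(F,\sigma)=0$, and the last two entries in the definition of $\Delta$ are at most $\eta$.

It remains to show that $d(G,\rho)=0$. This is clear if $t$ is an interior point. For the endpoints, let $u$ and $p$ be the increments of $X$ and $g\circ X$ between $a$ and $a'$. Then
$$
\langle G(a)-G(a'),a-a'\rangle=(1-\tau)\big(\|u\|^2-t\langle u,p\rangle\big)+\tau t\big(\langle u,p\rangle-t\|p\|^2\big).
$$
By (2.1), both brackets are nonnegative for $t=1/\gamma$ and nonpositive for $t=\gamma$. So $d(G,\rho)\ge0$ at the left endpoint, and $d(G,\rho)\le0$ at the right one. The fixed-point relation gives the opposite inequalities. $\Box$

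By (3.3), the function $\Delta$ is Lipschitz on $\Omega$ with constant $O^*(\eta^{-2})$. Fix a uniform grid in $\Omega$ with mesh $\eta^3\Lambda^{-C}$, where $C$ is large. It has polynomially many points in $\Lambda$, and $\Delta\le2\eta$ at one of them.

We say that an event is *overwhelming* if its probability is at least $1-\exp(-n/\Lambda^C)$ for all $n\ge\Lambda^C$. Here $C$ may depend on $C_1$.

**Lemma 5** *Let $\Phi$ be Lipschitz with constant $O^*(1)$, and let $\|\Phi(0)\|$, $s$ and $k$ be $O^*(1)$. Let $Z$ have $k$ independent normalized Gaussian columns. Then, with overwhelming probability, all unit vectors $c,c'\in\mathbb R^k$ satisfy*
$$
\begin{aligned}
\big|\,\|\Phi(sZc)\|-M(\Phi,s)\big|&\le\eta^2,\\
\big|\langle\Phi(sZc),Zc'\rangle-\langle c,c'\rangle\,s\,d(\Phi,s)\big|&\le\eta^2,\\
\|\Phi(sZc)-\Phi(sZc')\|&\le V(\Phi,s)^{1/2}s\|c-c'\|+\eta^2 .
\end{aligned}
$$

**Proof:**
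Fix $c$ and $c'$. The norms of $\Phi(sZc)$, of $\Phi(sZc)\pm Zc'$ and of $\Phi(sZc)-\Phi(sZc')$ are $O^*(1)$-Lipschitz functions of $Z$. Their second moments are $O^*(1)$. By (1.1), (3.3) and polarization, the three inequalities hold with $\eta^2/2$ in place of $\eta^2$, except with probability $8\exp(-n\eta^4/\Lambda^C)$, once $n$ exceeds a power of $\Lambda$.

If $\|Z\|\le2$, all expressions are $O^*(1)$-Lipschitz in $(c,c')$. Take the union bound over a net of mesh $\eta^2\Lambda^{-C}$. The logarithm of its size is polynomial in $\Lambda$. $\Box$

Denote by $\operatorname{dir}(z;z_1,\dots,z_k)$ the normalized component of $z$ orthogonal to $z_1,\dots,z_k$. If this component is zero, take instead a uniformly distributed unit vector orthogonal to $z_1,\dots,z_k$.

> **Method for QVI in random position** (4.1)
>
> **Calibration:** Draw independent normalized Gaussian vectors $\xi,\xi'$. Choose the grid point $\omega$ that minimizes the largest absolute value of
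> $$\tfrac1\sigma\langle F(\sigma\xi),\xi\rangle,\qquad \tfrac1\rho\langle G_U(\rho\xi'),\xi'\rangle,\qquad \|F(\sigma\xi)\|-\rho,\qquad \|G_U(\rho\xi')\|-\sigma .$$
>
> **Start:** Draw $b_1$ uniformly from the sphere of radius $\sigma$.
>
> **For** $k=1,\dots,N$ **do:**
> $$a_k=\rho\cdot\operatorname{dir}\big(F(b_k);\,b_1,\dots,b_k\big),\qquad b_{k+1}=\sigma\cdot\operatorname{dir}\big(G_U(a_k);\,a_1,\dots,a_k\big).$$
>
> **Output:** $Y(b_N)$.

The maps $Y$, $F$ and $G_U$ are computed with error at most $\eta^3$ on $B(10\gamma^3)$. For $Y$, we apply $O(\ln\Lambda/(1-\alpha))$ steps $y\mapsto\pi_{\mathcal Q(y)}(b)$, starting at zero. For $G_U$, we apply $O(\gamma\ln\Lambda)$ steps of the method of Nesterov and Scrimali to (3.1), also starting at zero. That method reduces the distance to the solution by the factor $3\gamma e^{-k/(2(\gamma+1))}$ in $k$ steps [19, Theorem 7].

Without constraints, the latter method uses only operator values and their linear combinations. So its result has the form $U^T\hat G(Ua)$, with a deterministic map $\hat G$ that does not depend on $U$.

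**Theorem 3** *Let the data be admissible, with $\alpha^2<\kappa$. There are absolute constants $C_1,C_2,C$ with the following property. For $n\ge\Lambda^C$, method (4.1) with*
$$N=\left\lceil \frac{C_2\ln\Lambda}{\kappa-\alpha^2}\right\rceil$$
*makes at most $\Lambda^C$ calls, and it finds an $\epsilon$-solution with probability at least $1-\exp(-n/\Lambda^C)$.*

**Proof:**
The bound on the number of calls follows from the description of the method.

*Calibration.* The chosen point $\omega$ is a function of $\xi$ and $U\xi'$. These are independent normalized Gaussian vectors, and the pair is independent of $U$. Thus $\omega$ is independent of $U$.

Apply Lemma 5 with $k=1$ at all grid points, and recall that $\sigma,\rho\ge\eta$. With overwhelming probability, each of the four computed numbers is within $2\eta$ of the corresponding entry of $\Delta$. In that case $\Delta(\omega)\le6\eta$. From now on we condition on such an $\omega$.

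*Structure of the iterates.* By construction, $\langle a_i,b_j\rangle=0$ for all $i,j$. Put $a_k'=Ua_k$ and $b_k'=Ub_k$. The vector $b_1'$ is independent of $U$. The vector $a_k$ is computed from $b_1,\dots,b_k$, and
$$
b'_{k+1}=\sigma\cdot\operatorname{dir}\big(\hat G(a_k');\,a_1',\dots,a_k'\big)
$$
is computed from $a_1',\dots,a_k'$. Neither computation uses $U$. So the process is an adaptive sequence of products $b_k'\mapsto U^Tb_k'$ and $a_k\mapsto Ua_k$.

Consider the component of $a_k$ orthogonal to $a_1,\dots,a_{k-1}$. It is also orthogonal to $b_1,\dots,b_k$. Suppose it is nonzero. By the conditioning property, the direction of its image under $U$ can be represented as
$$u_k=\frac{\Pi_k\zeta_k}{\|\Pi_k\zeta_k\|}.$$
Here $\zeta_k$ is a new normalized Gaussian vector, and $\Pi_k$ is an orthogonal projector of corank at most $2N$, determined by the past. If the component is zero, we draw $\zeta_k$ and do not use it.

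The vectors $u_k$ form an orthonormal basis of $\mathcal A'=\operatorname{span}\{a_k'\}$. With overwhelming probability, $\|u_k-\zeta_k\|\le\eta^2/\sqrt{N+1}$ for all of them. Then every unit vector $\sum c_ku_k$ in $\mathcal A'$ is within $\eta^2$ of $\sum c_k\zeta_k$. The same argument for $U^T$ gives such a description of $\mathcal B=\operatorname{span}\{b_k\}$, with another family of independent Gaussian vectors.

Apply Lemma 5 to these two families, with $\Phi=G$ and $\Phi=F$ respectively. The lemma is uniform in the coefficients, so it does not matter that they depend on the Gaussian vectors. Since $\Delta(\omega)\le6\eta$, all $b,\tilde b\in\mathcal B$ of norm $\sigma$ satisfy
$$
\begin{gathered}
\|F(b)\|=\rho+O^*(\eta),\qquad \|\pi_{\mathcal B}(F(b))\|=O^*(\eta),\\
\|F(b)-F(\tilde b)\|\le V(F,\sigma)^{1/2}\|b-\tilde b\|+O^*(\eta).
\end{gathered} \tag{4.2}
$$
The same relations hold for $G$ on $\mathcal A'$, with $\sigma$ and $\rho$ interchanged.

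*Contraction.* By the first line of (4.2), orthogonalization and normalization move each vector by $O^*(\eta)$. The errors of the inner methods are smaller than that. Hence
$$
\|a_k-F(b_k)\|=O^*(\eta),\qquad\|b_{k+1}-G_U(a_k)\|=O^*(\eta). \tag{4.3}
$$
Put $s_k=\|b_{k+1}-b_k\|$. Combining (4.3) with the second line of (4.2), for both maps, we get
$$
s_{k+1}\le\big(V(F,\sigma)V(G,\rho)\big)^{1/2}s_k+O^*(\eta).
$$
If $C_1$ is large, Corollary 1 bounds the coefficient by $1-(\kappa-\alpha^2)/4$. Therefore
$$
s_N\le10\gamma^3e^{-(N-1)(\kappa-\alpha^2)/4}+O^*(\eta).
$$
By (4.3) and Lemma 1, $r(Y(b_N))=O^*(s_N+\eta)$. This is at most $\epsilon/2$ for large $C_1$ and $C_2$. Since $r$ is $4$-Lipschitz, the computed approximation of $Y(b_N)$ is an $\epsilon$-solution. $\Box$

The polynomial dependence on $1/\epsilon$ in the number of calls comes only from the search over four scalars. After the calibration, the convergence is linear down to the prescribed accuracy. We have not tried to optimize the exponents.

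**Corollary 2** *Assume (2.3) and (2.4). In each of the following cases, an $\epsilon$-solution can be found by a number of calls independent of $n$, with probability tending to one as $n\to\infty$.*

*(i) $g$ satisfies (2.1), $\gamma>1$, $\alpha^2=\kappa$, and $\epsilon\in(0,1]$ is arbitrary.*

*(ii) $g$ is only monotone and $L$-Lipschitz, $0<\alpha\le\frac12$, and $\epsilon=4\alpha^2$.*

*(iii) $g$ is the $L$-Lipschitz gradient of a convex function, $0<\alpha\le\frac12$, and $\epsilon=2\alpha^4$.*

**Proof:**
Replace $g(x)$ by $g(x)+\lambda x$, where $\lambda=\epsilon/2$. The ratio $\|x-\pi_Q(x-sp)\|/s$ is nonincreasing in $s$. Hence a $(\lambda/10)$-solution of the new problem is a $2\lambda$-solution of the original one.

In case (i), the regularization strictly increases $\kappa$. In case (ii), the new value of $\kappa$ is $\lambda/(1+\lambda)\ge\frac43\alpha^2$. In case (iii), it is $2\sqrt{\lambda(1+\lambda)}/(1+2\lambda)\ge\frac{16}9\alpha^2$. So Theorem 3 applies in all three cases. $\Box$

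## 5 Lower complexity bound

Above the threshold, the mean expansion can exceed one. We show that it then obstructs all black-box methods.

Let $\psi(s)=1+\operatorname{dist}(s,2\mathbb Z)$. For a vector of phases $f\in[0,2]^m$, define $\phi:\mathbb R^m\to\mathbb R^m$ by
$$
\phi(u)_i=m^{-1/2}\psi(\sqrt m\,u_i+f_i).
$$
This map is $1$-Lipschitz, and $1\le\|\phi(u)\|\le2$. In this section, Gaussian vectors are normalized in $\mathbb R^m$.

**Lemma 6** *Let $\|D\|\le K$ and $\|D\|_F\ge(1+5\delta)\sqrt m$, where $0<\delta\le\frac12$. Let $f$ be uniform on $[0,2]^m$, and let $W$ be an independent Haar orthogonal matrix. There is $c>0$, depending only on $K$ and $\delta$, with the following property for all large $m$. A method that knows $D$ and $f$, and computes at most $cm$ products $v\mapsto Wv$, finds a point $u$ with*
$$
\|u-DW\phi(u)\|\le c \tag{5.1}
$$
*with probability at most $e^{-cm}$.*

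**Proof:**
Fix the random seed of the method, and add the query $\phi(u)$ at its end. By orthogonalization, we may assume that the queries $e_1,\dots,e_k$ are orthonormal, with $k\le cm+1$, and that $\phi(u)=\sum_j\beta_je_j$. Put $E_j=\operatorname{span}\{e_1,\dots,e_j\}$.

By the conditioning property, the answers $We_j$ can be represented as the Gram–Schmidt orthonormalization of independent normalized Gaussian vectors $\xi_1,\dots,\xi_k$, which are independent of $f$. Let $Z$ be the matrix with these Gaussian columns. The subspace $E_{j+1}$ is determined by $f$ and $\xi_1,\dots,\xi_j$.

For small $c$, all singular values of $Z$ lie in $[(1+\delta)^{-1},1+\delta]$, except with exponentially small probability. We have $W\phi(u)=Zv$ and $\beta=Tv$, where $T$ is upper triangular and has the same singular values as $Z$. Denote by $v_{>j}$ the part of $v$ with indices above $j$. Then
$$
\|v\|\le3,\qquad \|v_{>j}\|\ge\frac{\|\beta_{>j}\|}{1+\delta}. \tag{5.2}
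$$

We claim that there is $r_0\in(0,1]$, depending only on $K$ and $\delta$, such that, except with exponentially small probability,
$$
\operatorname{dist}\big(\phi(DZv),E_{j+1}\big)\ge(1+4\delta)\min\{\|v_{>j}\|,r_0\}-\delta r_0 \tag{5.3}
$$
for all $0\le j<k$ and all $v\in\mathbb R^k$ with $\|v\|\le3$.

First fix $j$ and $v$, and put $s=\min\{\|v_{>j}\|,r_0\}$. Splitting the Gaussian vector $\sum_{i>j}v_i\xi_i$ into two independent parts, we can write
$$DZv=y+sD\xi.$$
Here $y$ is independent of $f$, and $\xi$ is a normalized Gaussian vector independent of $(y,f,E_{j+1})$. Put $d_i=(DD^T)_{ii}\le K^2$.

Take a small $b>0$. Call an index $i$ *bad* if $\sqrt m\,y_i+f_i$ is within $b$ of an integer. Given $y$, these events are independent and have probability $2b$. By Hoeffding's inequality,
$$\frac1m\sum_{i\ \rm bad}d_i\le3bK^2$$
except with probability $e^{-2mb^2}$.

At the other indices, $\psi$ is affine with slope $\pm1$ within distance $b$ of the argument. If $r_0K/b$ is small enough, the variance of $\phi(y+sD\xi)_i$ with respect to $\xi$ is therefore at least $(1-b)s^2d_i/m$. The sum of all these variances is at least
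$$
(1-b)\big((1+5\delta)^2-3bK^2\big)s^2\ge(1+4\delta)^2s^2,
$$
provided $b$ is small. This fixes $b$, and then $r_0$.

The variance of $\phi(y+sD\xi)$ in any one direction is at most $K^2/m$. So the directions in $E_{j+1}$ account for at most $kK^2/m$ of the total. The root mean square of the distance in (5.3) is thus at least $(1+4\delta)s-K\sqrt{k/m}$.

This distance is a $K$-Lipschitz function of $\xi$. By (1.1), for small $c$, inequality (5.3) holds with $\delta r_0/2$ in place of $\delta r_0$, except with probability $e^{-c'm}$. Here $c'>0$ depends only on $K$ and $\delta$.

Both sides of (5.3) are Lipschitz in $v$, with constants depending only on $K$. A sufficiently fine net of the ball $\|v\|\le3$ has $e^{O(k)}$ points, with a constant depending only on $K$ and $\delta$. For small $c$, the union bound over this net and over $j$ proves the claim.

Now suppose that (5.1) holds, with $c\le\delta r_0$. Then $\|\phi(u)-\phi(DZv)\|\le\delta r_0$. Put
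$$\ell_j=\|\beta_{>j}\|=\operatorname{dist}(\phi(u),E_j).$$
We have $\ell_0\ge1\ge r_0$. If $\ell_j\ge r_0$, then (5.2) and (5.3) give
$$
\ell_{j+1}\ge\frac{1+4\delta}{1+\delta}\,r_0-2\delta r_0\ge r_0 .
$$
By induction $\ell_k\ge r_0$, which contradicts $\ell_k=0$. $\Box$

Let us embed this equation in a QVI. Take $n=2m$ and $x=(u,w)$ with $u,w\in\mathbb R^m$. For $0<\alpha<1$ put
$$\vartheta=\frac{\alpha}{\sqrt{1-\alpha^2}},\qquad R_1=2\vartheta+1,$$
and define
$$
\chi(x)=\alpha\sqrt{1-\alpha^2}\,W\phi(u)+\alpha^2\pi_{B(R_1)}(w),\qquad \mathcal Q(x)=B(\gamma R_1)\times\{\chi(x)\}. \tag{5.4}
$$
By the Cauchy–Schwarz inequality, $\chi$ is $\alpha$-Lipschitz, so (2.3) holds. Also $\|\chi(x)\|\le R_1$. Hence, for every linear operator, (2.4) holds with $R=(\gamma+1)R_1$. (Here we no longer normalize $R$.) A projection onto $\mathcal Q(x)$ can be computed from one product with $W$.

**Lemma 7** *Let $g_U(x)=Ax$ satisfy (2.1) with $L=1$. Split $A$ into $m\times m$ blocks $A_{ij}$, and put $D=-\vartheta A_{11}^{-1}A_{12}$. If $\epsilon R\le1-\alpha^2$, then every $\epsilon$-solution of the problem (2.5), (5.4) satisfies*
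$$\|u-DW\phi(u)\|\le\frac{3\gamma\epsilon R}{1-\alpha^2}.$$

**Proof:**
The second block of the residual gives $\|w-\chi(x)\|\le\epsilon R$. For fixed $u$, the map $w\mapsto w-\chi(u,w)$ is strongly monotone with parameter $1-\alpha^2$, and it vanishes at $\vartheta W\phi(u)$. Hence
$$
\|w-\vartheta W\phi(u)\|\le\frac{\epsilon R}{1-\alpha^2},\qquad\|w\|\le R_1 .
$$
The point $u_*=-A_{11}^{-1}A_{12}w$ lies in $B(\gamma R_1)$. So it solves the variational inequality on this ball with the operator $u\mapsto A_{11}u+A_{12}w$.

The first block of the residual is the natural residual of that inequality. The standard error bound [11, Theorem 2.3.3] says that the distance to the solution is at most $(1+L)/\mu$ times this residual. Thus $\|u-u_*\|\le2\gamma\epsilon R$. Since $\|A_{11}^{-1}A_{12}\|\le\gamma$, the statement follows. $\Box$

**Proof of Theorem 1 (b), (c):**
Decreasing $\alpha$ if necessary, we may assume that $\alpha<1$. Put $\bar\kappa=\sqrt{1-\kappa^2}$. We use the linear operators with matrices
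$$
\kappa I+\bar\kappa S_0\ \ \text{(general class)},\qquad \tfrac12(1+\gamma^{-1})(I+\bar\kappa S_0)\ \ \text{(potential class)}. \tag{5.5}
$$
Here $S_0$ is orthogonal. It is skew-symmetric in the first case, and symmetric with zero trace in the second. Both operators satisfy (2.1) with $L=1$ and $\mu=1/\gamma$. The matrix $A$ of $g_U$ has the same form, with $S=U^TS_0U$, and
$$S_{12}S_{12}^T=I-S_{11}S_{11}^T.$$

Deterministic matrices with a limiting distribution are asymptotically free from their conjugates by a Haar orthogonal matrix [9]. The compression of a symmetric $\pm1$ variable by a free projection of trace $\frac12$ has the arcsine law on $[-1,1]$ (see [20, Lecture 14]). Hence the empirical spectral distribution of $iS_{11}$ in the first case, and of $S_{11}$ in the second, converges in probability to this law.

Consequently, $\frac1m\|A_{11}^{-1}A_{12}\|_F^2$ converges in probability to
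$$
\frac1\pi\int_0^\pi\frac{\bar\kappa^2\sin^2s}{\kappa^2+\bar\kappa^2\cos^2s}\,ds
\qquad\text{or}\qquad
\frac1\pi\int_0^\pi\frac{\bar\kappa^2\sin^2s}{(1+\bar\kappa\cos s)^2}\,ds,
$$
respectively. Both integrals are equal to $1/\kappa-1$. Thus
$$
\frac1m\|D\|_F^2\ \to\ \frac{\alpha^2}{1-\alpha^2}\cdot\frac{1-\kappa}{\kappa},
$$
and this limit exceeds one exactly when $\alpha^2>\kappa$. Also $\|D\|\le\vartheta\gamma$.

Draw $f$ and $W$ independently of $U$, and reveal $U$ and $f$ to the method. With probability tending to one, $D$ satisfies the assumptions of Lemma 6 for a fixed $\delta>0$. Each call requires at most one product with $W$. By Lemmas 6 and 7, for suitable $\epsilon,c>0$, the probability of finding an $\epsilon$-solution in $cn$ calls tends to zero, uniformly over methods. This probability is an average over $(f,W)$, so the same bound holds for some fixed pair $(f,W)$. This proves (b).

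For (c), take $U=I$ and choose in (5.5)
$$
S_0=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}\qquad\text{or}\qquad
S_0=\begin{pmatrix}-\bar\kappa I&\kappa I\\ \kappa I&\bar\kappa I\end{pmatrix},
$$
respectively. Then $A_{11}^{-1}A_{12}=\pm(\bar\kappa/\kappa)I$, and
$$
\frac1m\|D\|_F^2=\frac{\alpha^2}{1-\alpha^2}\cdot\frac{1-\kappa^2}{\kappa^2}.
$$
This exceeds one exactly when $\alpha>\kappa$, and Lemmas 6 and 7 apply again. $\Box$

For the general class, part (c) shows that the range $\alpha<1/\gamma$ of [19] cannot be extended beyond its endpoint by any dimension-free method that works for all orientations. For $1/\gamma<\alpha\le1/\sqrt\gamma$ and any fixed admissible data, the orientations on which our method fails have exponentially small Haar measure.
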